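# TERVEL: Byzantine Machine Learning via Attainable Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present TERVEL, a protocol for distributed stochastic gradient descent (SGD) in which Byzantine workers can only cause updates that SGD could have made without them. We call this property *attainability*. It formalizes the motivation behind the strong Byzantine resilience of AGGREGATHOR. To tolerate $f$ Byzantine workers in dimension $d$, known attainable solutions need either shared data or $(d+1)f+1$ workers. We show that $2f+1$ workers with private i.i.d. samples suffice, for any smooth loss and with a polynomial-time server. We also determine the cost. Compared with fault-free averaging, TERVEL needs $O(fd\log d)$ times more rounds, and $O((f+\log d)d)$ times more once there are $9f$ workers. In high dimension, every attainable protocol on private samples needs $\Omega(fd)$ times more rounds, even if attainability may fail with probability $d^{-10}$. Since shared data allows a slowdown of $2f+1$, keeping the samples private costs a factor $d$.

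## 1 INTRODUCTION

Large models are trained by many machines, and some of these machines may be faulty or hostile. The usual defense is a robust *gradient aggregation rule* (GAR), which keeps the update close to the gradients of the correct workers. A small error can nevertheless point in a direction that no training example would ever produce, and such errors accumulate.

Damaskinos et al. (2019) address this concern in AGGREGATHOR by separating *weak* Byzantine resilience, which only ensures convergence, from *strong* resilience. They motivate the latter by the wish that training should end somewhere an adversary-free run might also have led. They name two solutions, Draco (Chen et al., 2018) and BULYAN (El Mhamdi et al., 2018).

Draco fulfills the wish literally, because it decodes the fault-free update. It needs several workers to process the same samples, which Damaskinos et al. object to on privacy grounds. BULYAN only needs i.i.d. samples. Its formal guarantee, however, is a bound on distances, and it can leave the set of attainable states even when nobody attacks (§2.2). This raises a question:

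*Can Byzantine-resilient SGD on private samples visit only attainable states, and at what slowdown?*

The known answer is discouraging. Returning a point in the convex hull of the correct inputs requires $n\ge(d+1)f+1$ workers (Mendes et al., 2015). For the network used to evaluate AGGREGATHOR, with $f=4$, this means seven million workers. Recent work therefore relaxes the requirement (Cambus et al., 2026).

We show that time can replace these workers. TERVEL holds the model fixed for several rounds and builds a polytope of updates that are safe whoever the Byzantine workers are. It then projects a robust gradient estimate on this polytope. The polytope is obtained by evaluating a Boolean majority formula on convex cones, which gives it a description of polynomial size. We also prove a lower bound that matches TERVEL's number of rounds.

| Protocol | Workers | Samples | Attainable | Slowdown |
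|---|---|---|---|---|
| Draco | $2f+1$ | shared | yes | $2f+1$ |
| BULYAN | $4f+3$ | private | no | – |
| Mendes et al. (2015) | $(d+1)f+1$ | private | yes | – |
| TERVEL | $2f+1$ | private | yes | $O(fd\log d)$ |
| TERVEL | $9f$ | private | yes | $O((f+\log d)d)$ |
| Lower bound | $2f+1\le n\le d$ | private | yes | $\Omega(fd)$ |

*Table 1.* Slowdown in rounds relative to fault-free averaging, in the regime of §4.2.

We define attainability in §2, describe TERVEL in §3 and state its guarantees in §4. We discuss earlier work in §5 and open questions in §6. The proofs follow the references.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Stochastic Gradient Descent

An *instance* consists of a differentiable loss $F(x;\xi)$, with $x\in\mathbb R^d$, and a law for the sample $\xi$. We write $Q(x)=\mathbb E F(x;\xi)$ and $G(x,\xi)=\nabla F(x;\xi)$. Training starts at $0$. We assume that $\nabla Q$ is $L$-Lipschitz and that, for all $x$,

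$$Q(0)-\inf Q\le\Delta,\qquad \mathbb E\,G(x,\xi)=\nabla Q(x),\qquad \mathbb E\|G(x,\xi)-\nabla Q(x)\|^2\le\sigma^2 .$$

The goal is a model with $\|\nabla Q(x)\|\le\epsilon$. We set $K=L\Delta/\epsilon^2$ and assume $K\ge1$ and $\epsilon\le\sigma$. With $n$ correct workers, averaging reaches this goal in $O(K(1+\sigma^2/(n\epsilon^2)))$ rounds (Ghadimi & Lan, 2013).

### 2.2 Attainability

Let $\mathcal G(x)$ be the closed convex hull of the support of $G(x,\xi)$. For a finite dataset, this is the closure of the set of all mini-batch averages at $x$, with repeated samples allowed.

**Definition 1 (Attainability).** *An update $x\mapsto x-\gamma u$ is* legitimate *if $\gamma\ge0$ and $u\in\mathcal G(x)$. A protocol is* attainable *if, on every instance and against every adversary, all its updates are almost surely legitimate.*

An attainable protocol preserves every invariant of legitimate updates. For example, if all training inputs are orthogonal to some direction, the first-layer weights along that direction never change. No trigger can then be planted in these weights.

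**BULYAN is not attainable.** Consider the biases of a softmax classifier with ten classes: $F(x;\xi)=\ln\sum_ce^{x_c}-x_\xi$, where $\xi$ is a uniform label. Each gradient $\mathrm{softmax}(x)-e_\xi$ has coordinate sum $0$, so legitimate updates preserve $\sum_cx_c$.

Take $n=19$ and $f=4$, as in AGGREGATHOR, and let all workers be correct. The rule in §2.3 of that paper, with $m=n-2f-2=9$, returns the coordinate-wise median of nine selected gradients. This median has coordinate sum $0$ if five of the nine share a label, and $1$ otherwise. In each round, independently and with a fixed positive probability, no label occurs five times among all 19. If the learning rates have an infinite sum, then $\sum_cx_c\to-\infty$ almost surely.

## 3 DESIGN OF TERVEL

### 3.1 Threat model and parameter server

There are $n$ workers and a correct server, which knows $f,L,\Delta,\sigma,\epsilon$. In each *round*, the server broadcasts a point $x$. Each correct worker returns $G(x,\xi)$ for a fresh independent sample. The server may then update its model. Missing or non-finite messages are read as $0$.

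The adversary selects at most $f$ workers before the run, possibly at random. It knows the instance, sees the correct gradients as they are computed, and has unbounded computing power. We assume $f\ge1$ and, as is typical in machine learning,

$$2f+1\le n\le d .$$

A protocol *converges in $T$ rounds* if, on every instance and against every adversary, it stops within $T$ rounds and outputs one of its models $\hat x$, with $\|\nabla Q(\hat x)\|\le\epsilon$ with probability at least $3/4$.

### 3.2 Architecture

Let $s=0$ if $n<9f$, and $s=\min(f,\lceil\log_2d\rceil)$ otherwise. Let

$$a=\lfloor f/(s+1)\rfloor,\qquad k=(2a+1)(3s+1).$$

The inequalities $a(s+1)\le f\le(a+1)(s+1)-1$ give $2f+1\le k\le\min(n,9f)$.

The server forms $k$ disjoint *groups* of $\lfloor n/k\rfloor$ workers and ignores the remaining workers. It divides the groups into $2a+1$ *committees* of $3s+1$ groups. A group is *clean* if all its workers are correct.

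Training consists of $S=\lceil576K\rceil$ *phases*. In each phase the server broadcasts its current model $x$ for $b$ rounds, so each group supplies $M=b\lfloor n/k\rfloor$ vectors. We take the least $b$ such that

$$M\ \ge\ c_1\,d\left(1+\frac{\log d}{s+1}\right)\frac{\sigma^2}{\epsilon^2},\tag{1}$$

where $c_1$ is a large absolute constant. The output is the model at the start of a uniformly random phase.

### 3.3 Aggregation rule

At the end of a phase, the server performs three operations.

**Estimate.** Let $Y_g$ be the average of the vectors of group $g$. The score of $g$ is the sum of the $k-f$ smallest values of $\|Y_g-Y_h\|^2$, with $h=g$ included. Let $\hat g$ be an average of least score. This is a variant of Krum (Blanchard et al., 2017).

**Certify.** Let $C_g\subseteq\mathbb R^{d+1}$ be the convex cone generated by the vectors $(X,1)$, where $X$ ranges over the $M$ vectors of group $g$. For each committee $\Gamma$, let

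$$C_\Gamma=\bigcap_{B\subseteq\Gamma,\ |B|=s}\ \ \sum_{g\in\Gamma\setminus B}C_g,$$

where sums are Minkowski sums. Take a polynomial-size AND/OR formula for the majority of $2a+1$ bits. Evaluate it on the cones $C_\Gamma$, reading AND as intersection and OR as Minkowski sum. Call the result $C$, and let

$$U=\{u:\ (u,t)\in C\text{ for some }t\in[0,1]\}.$$

This is a polytope that contains $0$.

**Descend.** Let $u$ be the Euclidean projection of $\hat g$ on $U$. Replace $x$ by $x-u/L$.

## 4 ANALYSIS OF TERVEL

### 4.1 Attainability and Convergence

**Theorem 1 (Attainability and slowdown of TERVEL).**

*(i) In every execution, every update is of the form $x\mapsto x-\gamma v$, where $0\le\gamma\le1/L$ and $v$ is a convex combination of gradients that correct workers computed at $x$. In particular,* TERVEL *is attainable.*

*(ii) Each projection is a convex quadratic program of size polynomial in $d$ and $M$.*

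*(iii)* TERVEL *converges in*

$$O\!\left(K\,\frac{\sigma^2}{n\epsilon^2}\,fd\log d\right)\ \textit{rounds, and in}\ \ O\!\left(K\,\frac{\sigma^2}{n\epsilon^2}\,(f+\log d)\,d\right)\ \textit{rounds if } n\ge9f.$$

Part (i) is stronger than Definition 1 because it refers to the gradients actually computed. It uses no assumption on the data. Independence is only needed for progress.

### 4.2 Cost Analysis

**Theorem 2 (Cost of attainability).** *There are absolute constants $c,c'>0$ such that the following holds for $d\ge4$, $K\ge c'$ and $\sigma\ge c'\epsilon$. Consider a possibly randomized protocol whose updates are all legitimate with probability at least $1-d^{-10}$, on every instance and against every adversary. If it converges in $T$ rounds, then*

$$T\ \ge\ c\,\min(K,d)\,\frac{\sigma^2}{n\epsilon^2}\,fd .$$

The server in Theorem 2 may have unlimited memory, use arbitrary learning rates, and broadcast points other than its model.

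Suppose in addition that $K\le d$ and $\sigma^2\ge n\epsilon^2$, so that the bound for averaging is $O(K\sigma^2/(n\epsilon^2))$. Relative to this bound, the optimal slowdown is $\Theta(fd)$ when $n\ge9f$ and $f\ge\log d$. It lies between $\Omega(fd)$ and $O(fd\log d)$ for every correct majority.

## 5 RELATED WORK

Most robust GARs control the size of the aggregation error (Blanchard et al., 2017; El Mhamdi et al., 2018; Allouah et al., 2023). Karimireddy et al. (2021) obtain in this way a number of rounds that does not depend on $d$. By Theorem 2, no protocol with such a rate is attainable in high dimension. Averaging within groups goes back to Chen et al. (2017), and our analysis of the estimate follows Allouah et al. (2023).

Theorem 1(i) is the *convex validity* of Byzantine vector agreement, except that the server may shorten or skip an update. The standard solution is the *safe area*, the intersection of the hulls obtained by discarding any $f$ inputs (Mendes et al., 2015). Its definition involves $\binom nf$ hulls, and it can be empty when $n\le(d+1)f$. Cambus et al. (2026) reach $n>2f$ by replacing the hull with an enlarged ball. TERVEL keeps the hull and uses independent samples instead.

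The closest geometric result is due to Dutta & Dutta (2026). They use a Forster transform to find a point that lies in the hull of $O(d\log d)$ random samples. This improves on the $O(d^2)$ samples given by centerpoints and the bound of Hayakawa et al. (2023). Our Lemma 3 is a variant of their result, with a point close to the mean and an exponential tail bound. Its proof combines the reweighting of Cohen et al. (2015) with the projection argument for $\ell_1$ embeddings (Talagrand, 1990; Cohen & Peng, 2015). The construction of Dutta & Dutta takes uncorrupted points as input, which the server does not have. The majority formula overcomes this difficulty. We borrow the use of such formulas from secret sharing (Benaloh & Leichter, 1988) and multiparty computation (Cohen et al., 2013).

Our lower bound uses the chain function of Carmon et al. (2020), together with the rare informative samples and smooth cutoff of Arjevani et al. (2023). In their construction, one informative sample unlocks the next coordinate. We attach tags to these samples so that an attainable protocol needs $\Omega(fd)$ of them.

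## 6 CONCLUDING REMARKS

Attainability is compatible with private data and a simple correct majority. Its worst-case slowdown is $fd$, up to a factor $\log d$. For large networks this is prohibitive, which supports the choice of a distance-based guarantee in systems such as AGGREGATHOR.

Two questions remain open. The first is the logarithmic gap when $f<\log d$ or $n<9f$. The second is whether a weaker notion is cheaper. Theorem 2 constrains every update of plain SGD. It does not cover updates justified by momentum, or protocols that only certify their final state.

---

# Supplementary Proofs: Attainability and Its Slowdown

## A Theoretical Context

We use three published results.

**Fact 1** (Ajtai et al., 1983). *The majority of $2a+1$ bits is computed by a formula of AND and OR gates that can be built in time polynomial in $a+1$.* The formula is obtained by unrolling a sorting network of logarithmic depth.

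**Fact 2** (Contraction; Boucheron et al., 2013, Theorem 11.6). *Let $\mathcal T\subset\mathbb R^N$ be bounded and contain $0$. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $\Xi$ be convex and non-decreasing on $[0,\infty)$. For independent uniform signs $r_j$,*

$$\mathbb E\,\Xi\Big(\sup_{t\in\mathcal T}\sum_jr_j\varphi(t_j)\Big)\le\mathbb E\,\Xi\Big(\sup_{t\in\mathcal T}\sum_jr_jt_j\Big).$$

**Fact 3** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). *Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-r^2/2}dr$. For $x\in\mathbb R^J$, with $x_0=1$, let*

$$H(x)=\sum_{j=1}^J\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].$$

*Then $H(0)-\inf H\le12J$, the gradient of $H$ is 152-Lipschitz, and $\|\nabla H(x)\|>1$ whenever $x_J=0$.*

## B TERVEL: Attainability and Slowdown

We prove Theorem 1. Call a committee *good* if at most $s$ of its groups are not clean. Any other committee contains at least $s+1$ Byzantine workers. Hence at least $a+1$ committees are good.

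### Proof of (i)

**Lemma 1.** *The cone $C$ contains the intersection of any $a+1$ committee cones, and is contained in the sum of any $a+1$ committee cones.*

*Proof.* Fix $a+1$ committees. First give them the Boolean value 1 and give the others 0. By induction, every subformula of value 1 evaluates to a cone that contains the intersection of the chosen cones. At an AND gate, both children contain it. At an OR gate, one child contains it and the other contains $0$.

Now exchange the values 0 and 1. By induction, every subformula of value 0 evaluates to a subset of the sum of the chosen cones. At an AND gate, one child is such a subset. At an OR gate both children are, and the sum is closed under addition.

The whole formula has value 1 in the first case and 0 in the second. □

Let $C^\star$ be the cone generated by the vectors $(X,1)$, for $X$ sent by correct workers in the phase. If $\Gamma$ is good, some set $B$ in the definition of $C_\Gamma$ covers all its groups that are not clean. So $C_\Gamma\subseteq C^\star$, and Lemma 1 gives $C\subseteq C^\star$. Finally, if $(u,t)\in C^\star$, then $u$ is $t$ times a convex combination of correct gradients. □

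### Proof of (ii)

Substituting the definition of $C_\Gamma$ in the majority formula gives a formula in the cones $C_g$. It has polynomial size, by Fact 1 and because $\binom{3s+1}s\le8^s\le(2d)^3$.

Introduce one variable in $\mathbb R^{d+1}$ for each node. At a leaf, require it to be a non-negative combination of the $M$ generators. At an AND gate, require it to equal each child. At an OR gate, require it to equal the sum of the children. The feasible values of the root are exactly $C$. The projection minimizes $\|u-\hat g\|^2$ under these linear constraints, with root $(u,t)$ and $0\le t\le1$. □

### Proof of (iii)

We need three lemmas. In Lemmas 2 and 4 we fix a phase, condition on the Byzantine set and on the past, and write $\mu=\nabla Q(x)$. The vectors of the clean groups are then i.i.d. with mean $\mu$. Let $D=d+1$.

**Lemma 2.** $\mathbb E\|\hat g-\mu\|^2\le\epsilon^2/720$.

*Proof.* Fix a set $\mathcal H$ of $k-f$ clean groups, and let $V=\sum_{h\in\mathcal H}\|Y_h-\mu\|^2$. The average over $g\in\mathcal H$ of $\sum_{h\in\mathcal H}\|Y_g-Y_h\|^2$ is at most $2V$. So the least score is at most $2V$.

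At least $k-2f$ terms of this score come from groups $h\in\mathcal H$. Summing $\|\hat g-\mu\|^2\le2\|\hat g-Y_h\|^2+2\|Y_h-\mu\|^2$ over them gives $(k-2f)\|\hat g-\mu\|^2\le6V$. We have $\mathbb EV\le(k-f)\sigma^2/M$ and $(k-f)/(k-2f)\le f+1\le d$. The claim follows from (1). □

**Lemma 3.** *Let $X_1,\dots,X_N\in\mathbb R^d$ and $0<\tau\le1$, with $N\ge2D/\tau$. There are weights $w_j\in[0,1]$, at most $D/\tau$ of them different from $1$, such that $y=\sum_jw_jX_j/\sum_jw_j$ has the following property. For every $q\in(0,1]$ with $qN$ an integer, a uniformly random set $I$ of $qN$ indices satisfies*

$$\mathbb P\big(y\notin\mathrm{conv}\{X_j:j\in I\}\big)\le\frac{6D}\tau\,e^{-q/(32\tau)}.$$

*Proof.* **(Weights).** Let $\tilde X_j=(X_j,1)$. For $\eta>0$, let $A(w)=\eta\,\mathrm{Id}+\sum_jw_j^2\tilde X_j\tilde X_j^\top$. Maximize $\sum_jw_j$ over the non-empty compact set of $w\in[0,1]^N$ such that

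$$w_j^2\,\tilde X_j^\top A(w)^{-1}\tilde X_j\le\tau\quad\text{for all }j.$$

Increasing one weight cannot increase the left-hand side of another constraint. At a maximizer, the $j$-th constraint is therefore tight whenever $w_j<1$. The left-hand sides sum to at most $D$, so at most $D/\tau$ weights differ from $1$.

By Cauchy–Schwarz, $w_j^2\langle\beta,\tilde X_j\rangle^2\le\tau\,\beta^\top A(w)\beta$ for all $\beta$. Let $\eta\to0$ along a sequence for which $w$ converges. The limit still has at most $D/\tau$ weights different from $1$. Define

$$E=\{(w_j\langle\beta,\tilde X_j\rangle)_{j\le N}:\ \beta\in\mathbb R^D\}.$$

Every $v\in E$ satisfies $v_j^2\le\tau\|v\|^2$. Let $\Pi$ be the orthogonal projector on $E$. Taking for $v$ the $j$-th column of $\Pi$ gives

$$\sum_i\Pi_{ij}^2=\Pi_{jj}\le\tau,\qquad|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\tau,\qquad\sum_j\Pi_{jj}\le D.\tag{2}$$

**(Separation).** First let $I=\{j:\delta_j=1\}$, where the $\delta_j$ are independent Bernoulli variables of mean $q$. Suppose that $y$ is outside the hull. Some affine function $\psi$ is then non-negative on the selected points and negative at $y$.

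The vector $v=(w_j\psi(X_j))_j$ belongs to $E$ and has a negative sum. Scale it so that $\|v\|_1=1$, and write $t^-=\max(-t,0)$. Then $\sum_jv_j^->1/2$ and $\sum_j\delta_jv_j^-=0$. Hence

$$Z:=\sup_{v\in E,\ \|v\|_1\le1}\ \sum_j(q-\delta_j)v_j^-\ >\ q/2 .$$

**(Concentration).** Let $\delta'$ be an independent copy of $\delta$, and let $\zeta=\delta'-\delta$. Put $\lambda=1/(8\tau)$ and $\Xi(t)=\cosh(\lambda t)-1$. With suprema over the same set of vectors $v$,

$$\mathbb E\,\Xi(Z)\le\mathbb E\,\Xi\Big(\sup_v\sum_j\zeta_jv_j^-\Big)\le\mathbb E\,\Xi\Big(\sup_v\langle\zeta,v\rangle\Big)\le\mathbb E\,\Xi(\|\Pi\zeta\|_\infty).$$

The first inequality is Jensen's. The second is Fact 2, applied conditionally on the $|\zeta_j|$ to the vectors $(|\zeta_j|v_j)_j$. The third uses $\langle\zeta,v\rangle=\langle\Pi\zeta,v\rangle$.

For $|t|\le1$ we have $\mathbb Ee^{t\zeta_i}=1+2q(1-q)(\cosh t-1)\le e^{2qt^2}$. Let $\omega=2q\lambda^2\tau=q/(32\tau)$. By (2), the symmetry of $\zeta$ and the convexity of the exponential,

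$$\mathbb E\,\Xi(\|\Pi\zeta\|_\infty)\le\sum_j\big(e^{2q\lambda^2\Pi_{jj}}-1\big)\le\frac D\tau(e^\omega-1).$$

Since $\Xi(q/2)=2\sinh^2\omega$, Markov's inequality gives $\mathbb P(Z>q/2)\le D/(\tau\sinh\omega)$.

**(Fixed size).** Given its size, the Bernoulli set is uniform, and the probability of missing $y$ is non-increasing in that size. A binomial variable with integer mean is at most its mean with probability at least $1/2$. For a uniform set of size $qN$, the failure probability is therefore at most $2D/(\tau\sinh\omega)$. If $\omega\ge1$, this is at most $6De^{-\omega}/\tau$. If $\omega<1$, the claimed bound exceeds $1$. □

**Lemma 4.** *With probability at least $7/8$, $\mathrm{dist}(\mu,U)\le\epsilon/3$.*

*Proof.* Choose $a+1$ good committees, and $2s+1$ clean groups in each. These groups hold $N=(a+1)(2s+1)M$ i.i.d. vectors. We can generate them by drawing a list $X_1,\dots,X_N$ and then dealing it to the groups uniformly at random.

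Let $\ell=\lceil c_2(s+\log d)\rceil$ for a large absolute constant $c_2$, and let $1/\tau=64(a+1)\ell$. If $c_1$ is large enough compared with $c_2$, then (1) gives

$$\frac{16D\sigma^2}{\tau N}=\frac{1024\,D\ell\sigma^2}{(2s+1)M}\le\frac{\epsilon^2}{144}.\tag{3}$$

In particular $N\ge2D/\tau$. Let $y$ be the point that Lemma 3 associates with the list.

Any $s+1$ chosen groups hold a uniformly random fraction $q\ge1/(2(a+1))$ of the list, so $q/(32\tau)\ge\ell$. There are at most $(a+1)4^s$ ways to take $s+1$ chosen groups within one committee. The probability that one of the corresponding hulls misses $y$ is at most

$$384\,(a+1)^2D\,4^s\,\ell e^{-\ell}\le1/16,$$

by the choice of $c_2$ and because $a+1\le d$.

Suppose that none of them misses $y$. Removing $s$ groups from a chosen committee $\Gamma$ leaves at least $s+1$ chosen groups, so $(y,1)\in C_\Gamma$. By Lemma 1, $y\in U$.

It remains to bound $\|y-\mu\|$. We have $\sum_jw_j\ge N/2$, and at most $D/\tau$ weights differ from $1$. By Cauchy–Schwarz,

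$$\|y-\mu\|^2\le\frac8{N^2}\left(\Big\|\sum_j(X_j-\mu)\Big\|^2+\frac D\tau\sum_j\|X_j-\mu\|^2\right).$$

The right-hand side has expectation at most $16D\sigma^2/(\tau N)$. By (3), it exceeds $\epsilon^2/9$ with probability at most $1/16$. □

We now conclude the proof of (iii). Since $u$ is the projection of $\hat g$ on a convex set containing $0$, we have $\langle\hat g,u\rangle\ge\|u\|^2$. Hence $\langle\mu,u\rangle\ge\frac34\|u\|^2-\|\hat g-\mu\|^2$, and smoothness gives

$$Q(x-u/L)\le Q(x)-\frac{\|u\|^2}{4L}+\frac{\|\hat g-\mu\|^2}L.$$

Sum over the phases and apply Lemma 2. In a uniformly random phase,

$$\mathbb E\|u\|^2+\mathbb E\|\hat g-\mu\|^2\le\frac{4L\Delta}S+\frac{5\epsilon^2}{720}\le\frac{\epsilon^2}{72}.$$

With probability at least $7/8$, both $\|u\|$ and $\|\hat g-\mu\|$ are therefore at most $\epsilon/3$. Projection on $U$ is 1-Lipschitz, so

$$\|\mu\|\le\|u\|+\|\hat g-\mu\|+\mathrm{dist}(\mu,U).$$

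By Lemma 4, $\|\mu\|\le\epsilon$ with probability at least $3/4$.

Finally, $\lfloor n/k\rfloor\ge n/(18f)$ and $d\ge n$. The number of rounds is thus

$$Sb=O\!\left(K\,\frac{\sigma^2}{n\epsilon^2}\,fd\Big(1+\frac{\log d}{s+1}\Big)\right).$$

The two choices of $s$ give the two bounds. □

## C Attainable Protocols: Lower Bound on the Slowdown

We prove Theorem 2. The hard instances force the server to unlock coordinates one at a time. Each rare sample that can unlock a coordinate carries a tag on the curve $\nu(\theta)=(\theta,\theta^2,\dots,\theta^m)$. The next lemma shows that a server that has seen few tags must rely on an interval of tags that at most $f$ workers have reported. Its proof is the classical separation argument for Gaussian quadrature (Szegő, 1975, Chapter III).

**Lemma 5.** *Let $m\ge2$, let $\Theta\subset\mathbb R$ be finite, and let $\Theta_0\subseteq\Theta$ have at most $fm/2$ elements. For every $\pi\in\mathbb R^m$ there is an interval $I$ such that $|I\cap\Theta_0|\le f$ and $\pi\notin\mathrm{conv}\,\nu(\Theta\setminus I)$.*

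*Proof.* Suppose not. For every interval $I$ with $|I\cap\Theta_0|\le f$, some probability measure on $\Theta\setminus I$ then has moments $\pi$. All these measures define the same linear functional $\Lambda$ on polynomials of degree at most $m$. Let $h=\lfloor m/2\rfloor$.

We claim that $\Lambda(P^2)>0$ for every non-zero $P$ of degree at most $h$. Otherwise all the measures are supported on the roots of $P$, and they coincide by Lagrange interpolation. Taking for $I$ one atom of this common measure gives a contradiction.

There is therefore a monic polynomial $P$ of degree $h$ that is $\Lambda$-orthogonal to all polynomials of lower degree. As an orthogonal polynomial of a positive measure, it has simple real roots $t_1<\dots<t_h$. These cut the line into $h+1$ open intervals. Since $(h+1)(f+1)>fm/2$, one of them, $I$, contains at most $f$ elements of $\Theta_0$. According to whether $I$ is $(-\infty,t_1)$, $(t_i,t_{i+1})$ or $(t_h,\infty)$, let $P_I$ be

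$$\frac{P(t)^2}{t-t_1},\qquad\frac{P(t)^2}{(t-t_i)(t-t_{i+1})}\qquad\text{or}\qquad\frac{P(t)^2}{t_h-t}.$$

Orthogonality gives $\Lambda(P_I)=0$. Outside $I$, the polynomial $P_I$ is non-negative and vanishes only at roots of $P$. The measure associated with $I$ is thus supported on these roots. So $\Lambda(P^2)=0$, which contradicts the claim. □

### Proof of Theorem 2

**(Instances).** Let $1\le J\le d/2$ and $m=d-J\ge2$. Write points as $(x,y)\in\mathbb R^J\times\mathbb R^m$, with $x_0=1$. For $1\le j\le J$, define

$$\rho_j(x)=\Psi(|x_{j-1}|)\,\max\Big(0,\ 1-4\sum_{i\ge j}x_i^2\Big)^3,\qquad R_j(x)=-\sqrt e\,x_j\,\rho_j(x).$$

Call $j$ *active* at $x$ if $|x_{j-1}|>1/2$ and $\sum_{i\ge j}x_i^2<1/4$. At most one index is active at any point. The functions $\rho_j$ and $R_j$ are $C^2$. Together with their gradients and Hessians, they vanish where $j$ is inactive and are bounded in norm by an absolute constant elsewhere.

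Fix a set $\Theta\subset[0,1]$ of $d^4$ tags and a number $p\in(0,1)$. A sample is $\xi=(z_j,\theta_j)_{j\le J}$, with $z_j\in\{0,1\}$ and $\theta_j\in\Theta$. Call a pair *rare* if its first entry is $1$. With $H$ as in Fact 3, let

$$\bar F(x,y;\xi)=H(x)+\sum_{j=1}^J\Big(\frac{z_j}p-1\Big)R_j(x)+\kappa\sum_{j=1}^Jz_j\,\rho_j(x)\sum_{i=1}^m\theta_j^{\,i}\arctan y_i .$$

Choose $\kappa>0$ so small that the last term, its gradient and its Hessian always have norm at most $1/2$.

Consider any law of $\xi$ with $\mathbb P(z_j=1)\le p$ for all $j$. The coefficient of $R_j$ in $\mathbb E\bar F$ lies in $[-1,0]$, and $\mathbb E(z_j/p)^2\le1/p$. Since at most one index is active, there is an absolute constant $c_0$ such that:

- the gradient of $\mathbb E\bar F$ is $c_0$-Lipschitz;
- $\mathbb E\bar F(0)-\inf\mathbb E\bar F\le c_0J$;
- the variance of $\nabla\bar F$ is at most $c_0/p$.

Set

$$F(\,\cdot\,;\xi)=\frac{4c_0\epsilon^2}L\,\bar F\Big(\frac L{2c_0\epsilon}\,\cdot\,;\xi\Big),\qquad p=\frac{4c_0\epsilon^2}{\sigma^2},\qquad J=\Big\lfloor\min\Big(\frac K{4c_0^2},\frac d2\Big)\Big\rfloor .$$

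For $c'$ large enough, $p<1$ and $J\ge1$. Every law above then gives an instance in the sense of §2.1. The scaling multiplies gradients by $2\epsilon$ and does not affect legitimacy, so we keep the coordinates of $\bar F$.

In the *reference instance*, all entries of $\xi$ are independent, $\mathbb P(z_j=1)=p$, and $\theta_j$ is uniform. By Fact 3, this instance has $\|\nabla Q\|>\epsilon$ whenever $x_J=0$. For an index $j$ and an interval $I$, *instance $(j,I)$* is obtained by conditioning $(z_j,\theta_j)$ not to be a rare pair with tag in $I$. For each $j$ there are at most $d^8$ distinct such instances.

**(Crossings).** The *$j$-th crossing* is the first update after which $(x_j,\dots,x_J)\ne0$. It starts from a point where $x_j=\dots=x_J=0$. At such a point,

$$\frac{\partial H}{\partial x_j}=\frac{\partial R_j}{\partial x_j}=-\sqrt e\,\rho_j(x),$$

while all the $\rho_l$ and all the other $R_l$ have zero derivative in $x_j$. The same holds with any $i>j$ in place of $j$, and then $\rho_i(x)=0$. Hence

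$$\frac{\partial\bar F}{\partial x_j}=-\frac{\sqrt e}p\,\rho_j(x)\,z_j,\qquad\frac{\partial\bar F}{\partial x_i}=0\quad(i>j).$$

A crossing with displacement $u$ can thus be legitimate in one of our instances only if $u_j\ne0$ and $j$ is active. In that case $\partial\bar F/\partial y_i=\kappa\rho_j(x)z_j\theta_j^{\,i}/(1+y_i^2)$. Define $\pi\in\mathbb R^m$ by

$$\pi_i=-\frac{\sqrt e\,(1+y_i^2)}{\kappa p}\cdot\frac{u_{J+i}}{u_j}.$$

This vector depends on the update alone. Only samples with $z_j=1$ contribute to $u_j$ and $u_{J+i}$. Therefore

$$\text{the crossing is legitimate in instance }(j,I)\ \Longrightarrow\ \pi\in\mathrm{conv}\,\nu(\Theta\setminus I).\tag{4}$$

**(Indistinguishability).** Run the protocol on the reference instance with all workers correct. Call a round a *$j$-round* if $j$ is active at the broadcast point. In a $j$-round, a gradient depends on the sample only through $(z_j,\theta_j)$. If no index is active, it does not depend on the sample. We may therefore give each worker one tape of i.i.d. pairs for each $j$, and let it read the next entry of tape $j$ in each $j$-round.

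Let $b_0=\lfloor fm/(16np)\rfloor$. Let $\mathcal E_j$ be the event that the $j$-th crossing occurs, and does so after at most $b_0$ $j$-rounds. For an interval $I$, let $B_I$ be the set of workers that have a rare pair with tag in $I$ among the first $b_0$ entries of tape $j$. Let $\mathcal E_{j,I}$ be the event that $\mathcal E_j$ holds, $|B_I|\le f$, and the crossing is not legitimate in instance $(j,I)$. We claim that

$$\mathbb P(\mathcal E_{j,I})\le d^{-10}.\tag{5}$$

Consider the following adversary on instance $(j,I)$. Before the run, it draws imaginary reference tapes for all workers and computes $B_I$ from them. If $|B_I|\le f$, it corrupts these workers and makes them follow their imaginary tapes. Otherwise it corrupts nobody.

In the reference run, condition on $B_I=B$, with $|B|\le f$. For a worker outside $B$, the first $b_0$ entries of tape $j$ are then i.i.d. with exactly the law they have in instance $(j,I)$. Its other tapes are unaffected. The tapes of the workers in $B$ have the same law as in the attack, and the workers remain independent. So the view of the server has the same law in both runs until the $(b_0+1)$-th $j$-round. The set $B_I$ also has the same law in both. The attack thus causes an illegitimate update with probability at least $\mathbb P(\mathcal E_{j,I})$, which proves (5).

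**(Counting rounds).** Consider the first $b_0$ entries of tape $j$ of all workers. The expected number of rare pairs among them is $nb_0p\le fm/16$. There are more than $fm/2$ with probability at most $1/8$. Two of them share a tag with probability at most $(fm/16)^2/(2d^4)\le1/512$.

Suppose that neither event happens and that $\mathcal E_j$ holds. If $u_j=0$ or $j$ is inactive, the crossing is illegitimate in all our instances, and $\mathcal E_{j,\emptyset}$ holds. Otherwise, apply Lemma 5 with $\Theta_0$ the set of these rare tags. By (4), $\mathcal E_{j,I}$ holds for the resulting interval. By (5),

$$\mathbb P(\mathcal E_j)\le\frac18+\frac1{512}+d^8\,d^{-10}\le\frac14 .$$

By Markov's inequality, with probability at least $1/2$, fewer than $J/2$ of the events $\mathcal E_j$ hold. With probability at least $3/4$, the output has $x_J\ne0$, so all $J$ crossings occur. With positive probability both happen. In such a run, more than $J/2$ indices $j$ have at least $b_0+1$ $j$-rounds each. A round is a $j$-round for at most one $j$. Therefore

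$$T\ \ge\ \frac J2(b_0+1)\ \ge\ \frac{Jfm}{32\,np}\ =\ \Omega\!\left(\min(K,d)\,\frac{\sigma^2}{n\epsilon^2}\,fd\right).\qquad\square$$
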